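# On the robustness of spatial quantile regions with prescribed probability content

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension larger than one, the order of a spatial quantile region is not its probability content. Trimming, and any comparison with competing quantiles, therefore relies on regions whose order is tuned to achieve a content $\tau$. Breakdown results at a fixed order do not apply to these regions, because outliers also move the order. We show that their breakdown point is at least $(1-\tau)/5$, at every distribution and in every dimension, and that no dimension-free constant does better. For the region containing $k\le n-2$ out of $n$ observations, the worst-case finite-sample breakdown point is exactly $(1+\lceil (n-k)/5\rceil)/n$ once the dimension is at least $4(n-k)/5$. We also obtain the exact worst-case population value in each dimension $d\ge16$. When pairwise distances concentrate, as they do for standard normal data in high dimensions, the breakdown point converges to $\min(1/5,1-\tau)$. For $\tau\ge4/5$, no region with content $\tau$ can exceed this value. Finally, robustness at fixed content, unlike robustness at fixed order, depends on the norm. In sufficiently large dimensions, no norm has a better worst case than the Euclidean one. In a given normed space, the worst case stays away from zero as $n\to\infty$ if and only if the space is P-convex.

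**Résumé.** En dimension supérieure à un, l'ordre d'une région quantile spatiale n'est pas son contenu en probabilité. Nous montrons que la région de contenu $\tau$ a un point de rupture au moins égal à $(1-\tau)/5$, pour toute loi et en toute dimension, et que cette constante universelle est optimale. Nous obtenons le pire cas exact pour des échantillons finis en dimension assez grande et, au niveau de la population, en chaque dimension $d\ge16$. Lorsque les distances entre observations se concentrent, le point de rupture tend vers $\min(1/5,1-\tau)$. Enfin, en dimension assez grande, aucune norme n'offre un meilleur pire cas que la norme euclidienne, et ce pire cas reste minoré par une constante strictement positive si et seulement si l'espace est P-convexe.

**Keywords:** Breakdown point, High dimensions, Probability content, Spatial depth, Spatial quantiles, Trimmed means

## 1. Introduction

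Let $P$ be a probability measure on $\mathbb R^d$. For $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$, a *spatial quantile* of order $\alpha$ in direction $u$ ([5], [12]) is a minimizer of $x\mapsto\phi_P(x)-\alpha u'x$, where

$$\phi_P(x)=\int(\|x-z\|-\|z\|)\,dP(z).$$

Put $S(z)=z/\|z\|$, with $S(0)=0$, and $F_P(x)=\int S(x-z)\,dP(z)$. The derivative of the convex function $\phi_P$ at $x$ in direction $h$ is $h'F_P(x)+\|h\|P[\{x\}]$. Hence, the smallest order at which $x$ is a spatial quantile is

$$O_P(x)=\big(\|F_P(x)\|-P[\{x\}]\big)_+ .\tag{1.1}$$

This is the *spatial outlyingness* of $x$, and $1-O_P(x)$ is its spatial depth ([20], [21]). The quantile region of order $\alpha$ is $\mathcal R_\alpha(P)=\{x:O_P(x)\le\alpha\}$.

Konen and Paindaveine [14], extending the result of [16] on the spatial median, proved that spatial quantiles of order $\alpha$ have breakdown point (BDP) $\lceil n(1-\alpha)/2\rceil/n$ at any sample of size $n$. They also characterized breakdown under contamination escaping to infinity; see [13] for M-quantiles in Hilbert spaces. Masking and swamping breakdown points for spatial outlyingness at a given threshold are studied in [7] and [22]. For quantiles based on optimal transport ([6]), the BDP was shown in [1] and [18] to be a halfspace depth in the reference measure.

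These two lines of results cannot be compared as they stand. The order of a transport region is its probability content. The order of a spatial region is not, unless $d=1$. For the standard normal distribution in high dimensions, for instance, almost all the mass has an outlyingness close to $1/\sqrt2$, so that $\mathcal R_{0.7}$ has a content close to zero and $\mathcal R_{0.72}$ a content close to one. For this reason, spatial regions are relabelled by their content ([10]). For $\tau\in(0,1)$, we thus consider

$$\mathcal C_\tau(P)=\mathcal R_{\alpha_\tau(P)}(P),\qquad \alpha_\tau(P)=\min\{\alpha\in[0,1]:P[\mathcal R_\alpha(P)]\ge\tau\}.$$

This is the smallest spatial quantile region with content at least $\tau$. For an empirical measure and $\tau=k/n$, it is the smallest one that contains $k$ observations. The average of the observations it contains is the *spatial trimmed mean*; see [17] for a use of spatial trimming.

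The robustness of $\mathcal C_\tau$ does not follow from that of $\mathcal R_\alpha$. Outliers change the outlyingness of the clean observations, hence the order $\alpha_\tau$, and the BDP of $\mathcal R_\alpha$ vanishes as $\alpha\to1$. The question matters because fixing the content can destroy robustness. With the usual spherical uniform reference measure and an absolutely continuous distribution, Theorem 3.4 in [1] shows that transport quantiles of order $\tau$ have a BDP at most equal to the normalized area of the cap $\{u\in\mathcal S^{d-1}:u_1\ge\tau\}$. This area is at most $e^{-d\tau^2/2}$ ([2], Lemma 2.2).

We show that spatial regions with fixed content keep a dimension-free BDP, and we find its worst-case value. To our knowledge, no BDP was available for these regions. In Section 2, we prove the lower bound $(1-\tau)/5$, with an explicit bound on the contaminated region, and we derive its exact finite-sample version. In Section 3, we give a breakdown criterion for continuous distributions and the exact worst case in each dimension $d\ge16$. In Section 4, we show that the BDP converges to $\min(1/5,1-\tau)$ under distance concentration. In Section 5, we compare the Euclidean norm with all other norms. Section 6 concludes, and the proofs are in the appendices.

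## 2. The BDP at fixed content: a dimension-free approach

For a probability measure $Q$ on $\mathbb R^d$, let $\mathrm{BDP}(\mathcal C_\tau;Q)$ be the infimum of the values $c\in[0,1]$ for which

$$\bigcup_\Lambda\mathcal C_\tau\big((1-c)Q+c\Lambda\big)$$

is unbounded, where $\Lambda$ ranges over all probability measures on $\mathbb R^d$. For a sample, let $\mathrm{BDP}(\mathcal C_\tau;x_1,\dots,x_n)$ be the smallest fraction $\ell/n$ for which the union of the regions associated with all samples obtained by replacing at most $\ell$ observations is unbounded.

The definition of $\mathcal C_\tau$ gives

$$P[O_P\ge O_P(x)]>1-\tau\ \Longrightarrow\ x\in\mathcal C_\tau(P)\ \Longrightarrow\ P[O_P\ge O_P(x)]\ge1-\tau.\tag{2.1}$$

For the empirical measure $P$ of $y_1,\dots,y_n$, we have more precisely

$$x\in\mathcal C_{k/n}(P)\iff\#\{i:O_P(y_i)\ge O_P(x)\}\ge n-k+1.\tag{2.2}$$

The problem is therefore to find how much mass can be as outlying as a remote point. Below, $B_r$ is the closed ball with radius $r$ centred at the origin.

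**Theorem 2.1.** *Fix a probability measure $P$ on $\mathbb R^d$ and $M>0$, and let $c=P[\mathbb R^d\setminus B_M]$. Then, for any $x\ne0$,*

$$P[O_P\ge O_P(x)]\le5c+\frac{2M}{\|x\|}.$$

*Consequently, if $5c<1-\tau$, then $\mathcal C_\tau(P)\subset B_r$ with $r=2M/(1-\tau-5c)$. In particular, for any $d$, any $Q$ and any $\tau\in(0,1)$,*

$$\mathrm{BDP}(\mathcal C_\tau;Q)\ge\frac{1-\tau}5 .$$

The result requires no moment or continuity assumption. Since it only involves the mass outside a ball, it covers addition, replacement and total variation contamination at once.

The constant should be read as $5=1+4$. Remote outliers with mass $c$ account for a mass $c$ of outlying points. They can also make a clean mass of up to $4c$ look as outlying as they are. On the real line, they can do so for a clean mass $c$ only, which explains the univariate value $(1-\tau)/2$. The proof averages the outlyingness over the clean points concerned. A symmetrization, familiar from Gini mean differences, then eliminates the positions of these points and leaves an extremal problem for distances on the unit sphere.

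Keeping track of atoms in this argument provides a finite-sample bound.

**Theorem 2.2.** *Fix integers $1\le k\le n-2$. Then, for any $d$ and any $d$-variate sample,*

$$\mathrm{BDP}(\mathcal C_{k/n};x_1,\dots,x_n)\ge\Big(1+\Big\lceil\frac{n-k}5\Big\rceil\Big)\Big/n .$$

The matching upper bound is constructive.

**Theorem 2.3.** *Fix integers $1\le k\le n-2$, and let $\ell=1+\lceil(n-k)/5\rceil$. If $d\ge\lfloor4(n-k)/5\rfloor$, then there exist $v\in\mathcal S^{d-1}$ and a non-empty open set of $d$-variate samples with the following property: once the last $\ell$ observations are replaced with $Rv$, the region $\mathcal C_{k/n}$ contains $Rv$ for all $R$ large enough.*

In these samples, $k-1$ observations form a tight cluster. The other retained observations are near the vertices of a regular simplex, shifted in the direction opposite to the outliers. The trimmed mean remains bounded whenever the region does, and it diverges in the setting of Theorem 2.3. We thus obtain the following.

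**Corollary 2.1.** *If $1\le k\le n-2$ and $d\ge\lfloor4(n-k)/5\rfloor$, then*

$$\min_{x_1,\dots,x_n\in\mathbb R^d}\mathrm{BDP}(\mathcal C_{k/n};x_1,\dots,x_n)=\Big(1+\Big\lceil\frac{n-k}5\Big\rceil\Big)\Big/n .$$

*The same formula holds for the spatial trimmed mean, and both minima are achieved by samples in general position.*

## 3. A sharp approach in fixed dimension

In contrast with the BDP at fixed order, the BDP at fixed content depends on the uncontaminated distribution. The next result describes this dependence for contaminations escaping to infinity. It is the counterpart of Theorem 4.1 in [14], on which its Part (ii) relies.

**Theorem 3.1.** *Let $Q$ be a non-atomic probability measure on $\mathbb R^d$. Let $(\Lambda_j)$ be probability measures such that $\Lambda_j[B_r]\to0$ for any $r$ and $\int S\,d\Lambda_j\to w$. Fix $c\in[0,1)$ and $\tau\in(0,1)$, and put*

$$P_j=(1-c)Q+c\Lambda_j,\qquad G(y)=\|(1-c)F_Q(y)-cw\|,\qquad\alpha_*=1-c-c\|w\| .$$

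*(i) If $(1-c)Q[G<\alpha_*]>\tau$, then some ball contains $\mathcal C_\tau(P_j)$ for all $j$ large enough.*

*(ii) If $(1-c)Q[G\le\alpha_*]<\tau$, then $\sup\{\|x\|:x\in\mathcal C_\tau(P_j)\}\to\infty$.*

For example, take $w=0$, as for symmetric contaminations. The equality $\|F_Q(y)\|=1$ forces $Q$ to be concentrated on a halfline issued from $y$, which can happen for at most two points $y$ in the support of $Q$. Hence, $G<\alpha_*$ holds $Q$-almost surely, and the threshold for breakdown is $c=1-\tau$.

We now turn to the worst case in a given dimension $d\ge3$. With $W_1,W_2$ independent and uniform over $\mathcal S^{d-2}$, let

$$\kappa_d=\frac12\mathrm E\|W_1-W_2\|=\frac{\Gamma(\frac{d-1}2)\Gamma(d-2)}{\Gamma(\frac{d-2}2)\Gamma(d-\frac32)}\qquad\text{and}\qquad\gamma_d=\frac{1-\kappa_d^2}{3-\kappa_d^2}.$$

**Theorem 3.2.** *Fix $\tau\in(0,1)$. (i) For any $d\ge3$,*

$$\frac{1-\tau}5\le\inf_Q\mathrm{BDP}(\mathcal C_\tau;Q)\le\gamma_d(1-\tau).$$

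*(ii) For any $d\ge16$, the infimum is equal to $\gamma_d(1-\tau)$.*

*Both statements hold whether the infimum is over all probability measures on $\mathbb R^d$ or over those with a smooth positive density.*

We have $\gamma_3\approx0.229$, $\gamma_4=5/23\approx0.217$ and $\gamma_{16}\approx0.203$. Since $\kappa_d^2\to1/2$, we also have $\gamma_d\to1/5$, so that the constant in Theorem 2.1 cannot be improved. Most of the loss with respect to the univariate constant $1/2$ has thus already occurred in dimension three.

## 4. High dimensions

The least favourable distributions above have a tight central cluster. Many high-dimensional distributions have none: their pairwise distances are nearly constant. This is the geometric representation of [9], which was used in [14] to argue that outliers in a random direction are less harmful than the worst ones. Here it improves robustness against *every* contamination.

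We say that probability measures $Q_j$ on $\mathbb R^{d_j}$ have *concentrating distances* if there exist $\sigma_j>0$ such that $\|X_j-Y_j\|/\sigma_j\to1$ in probability, where $X_j$ and $Y_j$ are independent with distribution $Q_j$. Examples include:

- vectors of $d_j\to\infty$ independent copies of a fixed non-degenerate random variable with finite variance;
- normal distributions whose covariance matrices satisfy $\mathrm{tr}(\Sigma_j^2)/(\mathrm{tr}\,\Sigma_j)^2\to0$.

**Theorem 4.1.** *Fix $\tau\in(0,1)$ and assume that $(Q_j)$ has concentrating distances. Then,*

$$\mathrm{BDP}(\mathcal C_\tau;Q_j)\to\min\Big(\frac15,\,1-\tau\Big).$$

*If the $Q_j$'s are empirical measures, then the finite-sample BDPs of the corresponding samples have the same limit.*

The second statement applies to random samples of size $n_j\to\infty$ from distributions with concentrating distances. Indeed, the expected fraction of pairs whose distance is outside $[(1-\varepsilon)\sigma_j,(1+\varepsilon)\sigma_j]$ then vanishes for any $\varepsilon>0$. A subsequence argument gives convergence of the BDP in probability, with no condition linking $n_j$ and $d_j$.

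Now consider any rule that associates with each $P$ a region with $P$-probability at least $\tau$. An atom with mass $c>1-\tau$ must belong to this region, wherever it is placed. The BDP of the rule is therefore at most $1-\tau$, which provides the following optimality result.

**Corollary 4.1.** *If $\tau\ge4/5$ and $(Q_j)$ has concentrating distances, then $\mathcal C_\tau$ asymptotically achieves the largest BDP that a region with content at least $\tau$ can have.*

For $\tau=0.9$, the BDP of the spatial region is at least $0.02$ at any distribution, and it converges to $0.1$ at the standard normal as $d\to\infty$. The bound recalled in the introduction for transport quantiles of the same order is below $10^{-17}$ for $d=100$.

The proof also shows that $\alpha_\tau(Q_j)\to1/\sqrt2$ for every $\tau$. Plugging this order in the fixed-order formula would give $(1-1/\sqrt2)/2\approx0.146$. This is too pessimistic for $\tau=0.5$ and too optimistic for $\tau=0.9$.

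## 5. An extension to other norms

Spatial quantiles can be defined in any real normed space $(E,N)$; see [4] and [11]. For a sample $y_1,\dots,y_n$, put $\phi(x)=\frac1n\sum_iN(x-y_i)$. Quantiles are the minimizers of $\phi-\xi$, where the order is the dual norm of the linear functional $\xi$. With $D\phi(x;h)$ denoting the one-sided derivative at $x$ in direction $h$, the outlyingness becomes

$$O(x)=\sup_{N(h)\le1}\big(-D\phi(x;h)\big),\tag{5.1}$$

which reduces to (1.1) in the Euclidean case. The regions $\mathcal R_\alpha$ and $\mathcal C_{k/n}$ are defined as before, and (2.2) still holds. The $\ell_1$ norm, for instance, provides componentwise quantiles.

The BDP of $\mathcal R_\alpha$ is $\lceil n(1-\alpha)/2\rceil/n$ for every norm (see Lemma D.1), so it cannot tell norms apart. The BDP at fixed content can. Let

$$b_{n,k}(E)=\min_{x_1,\dots,x_n\in E}\mathrm{BDP}(\mathcal C_{k/n};x_1,\dots,x_n).$$

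Following [15], $E$ is *P-convex* if there exist $r\ge2$ and $\delta>0$ such that, among any $r$ points of the unit ball, two are at distance at most $2-\delta$. Finite-dimensional spaces and uniformly convex spaces are P-convex, whereas $\ell_1$, $\ell_\infty$ and $C[0,1]$ are not. We also put

$$\kappa(E)=\sup\Big\{\frac1{a^2}\sum_{1\le i<j\le a}N(g_i-g_j):a\ge1,\ N(g_1),\dots,N(g_a)\le1\Big\}.$$

**Theorem 5.1.** *Fix integers $1\le k\le n-2$.*

*(i) There exists $d_0=d_0(n,k)$ such that, for every normed space $E$ of (finite or infinite) dimension at least $d_0$,*

$$b_{n,k}(E)\le\Big(1+\Big\lceil\frac{n-k}5\Big\rceil\Big)\Big/n,$$

*with equality if $E$ is a Hilbert space.*

*(ii) If $E$ is P-convex, then $\kappa(E)<1$ and*

$$b_{n,k}(E)\ge\frac{1-\kappa(E)}{3-\kappa(E)}\cdot\frac{n-k+1}n .$$

*(iii) If $E$ is not P-convex, then $b_{n,k}(E)\le3/n$.*

For any $\tau\in(0,1)$, the worst-case BDP of $\mathcal C_\tau$ therefore stays away from zero as $n\to\infty$ if and only if $E$ is P-convex. The proof of (iii) only needs $2(n-3)$ points of the unit ball at mutual distances close to two. Hence, three outliers can already break the region at some sample for the $\ell_1$ norm in dimension $d\ge n$, and for the $\ell_\infty$ norm in dimension $d\ge\log_2(2n)$.

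## 6. Wrap up and open questions

Indexing spatial regions by their content costs a bounded factor in terms of BDP. The univariate value $(1-\tau)/2$ becomes $(1-\tau)/5$ in the worst case over all dimensions and distributions. Under distance concentration, the limiting BDP is $\min(1/5,1-\tau)$. In sufficiently large dimensions, changing the norm cannot improve the worst case, and it may reduce it to three observations.

The optimality in Theorem 5.1 is among quantile regions generated by a norm. Regions of a prescribed shape, such as balls centred at the spatial median, can have a better worst case, but they do not adapt to the distribution.

Two questions remain open. The first is the exact worst-case constant for $2\le d\le15$. The second is the counterpart of Theorem 4.1 for scale mixtures such as multivariate $t$ distributions, whose distances do not concentrate.

## Appendix A: Proofs for Section 2

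We will use the elementary inequality ([14], Lemma A.1)

$$\|S(z_1)-S(z_2)\|\le2\|z_1-z_2\|/\|z_2\|,\qquad z_1,z_2\ne0.\tag{A.1}$$

For a probability measure $\nu$ on $\mathcal S^{d-1}$, let

$$m(\nu)=\Big\|\int u\,d\nu(u)\Big\|\qquad\text{and}\qquad I(\nu)=\frac12\iint\|u_1-u_2\|\,d\nu(u_1)\,d\nu(u_2).$$

Since $\iint\|u_1-u_2\|^2\,d\nu\,d\nu=2(1-m(\nu)^2)$, the Cauchy–Schwarz inequality yields

$$I(\nu)\le\sqrt{(1-m(\nu)^2)/2}\le1/\sqrt2.\tag{A.2}$$

Also, (1.1) directly gives

$$O_P(x)\le(1-2P[\{x\}])_+.\tag{A.3}$$

**Lemma A.1.** *Fix $P$, $M>0$ and $x$ with $\|x\|>M$. Put $t=M/\|x\|$,*

$$c_1=P[M<\|z\|<\|x\|],\qquad c_2=P[\|z\|\ge\|x\|],\qquad c=c_1+c_2 .$$

*(i) We have $O_P(x)\ge1-t^2-c_1-2c_2$.*

*(ii) Assume that $O_P(x)>0$ and that $A=\{y\in B_M:O_P(y)\ge O_P(x)\}$ has probability $p>0$. Let $\nu$ be the distribution of $g=S\circ F_P$ under $P[\,\cdot\,|A]$, and let $\Delta=\sum_{y\in A}P[\{y\}]^2$. Then,*

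$$p(1-I(\nu))+\frac\Delta p\le c(1+m(\nu))+2ct+t^2.\tag{A.4}$$

PROOF OF LEMMA A.1. (i) With $v=S(x)$,

$$O_P(x)\ge\int\big(v'S(x-z)-\mathbb I[z=x]\big)\,dP(z).$$

If $\|z\|\le M$, then the angle between $x-z$ and $x$ is acute and has sine at most $t$, so that the integrand is at least $\sqrt{1-t^2}\ge1-t^2$. The integrand is non-negative if $\|z\|<\|x\|$, and it is always at least $-1$. Thus, $O_P(x)\ge(1-c)(1-t^2)-c_2$, which implies the claim.

(ii) On $A$, we have $O_P>0$, so that $g$ is a unit vector and $O_P(y)=g(y)'F_P(y)-P[\{y\}]$. Integrating over $A$ gives

$$pO_P(x)+\Delta\le\int\!\int_Ag(y)'S(y-z)\,dP(y)\,dP(z).$$

We split the outer integral in three parts. Since $S$ is odd, the contribution of $z\in A$ is

$$\frac12\int_A\int_A(g(y)-g(z))'S(y-z)\,dP(y)\,dP(z)\le p^2I(\nu).$$

For $\|z\|\ge\|x\|$, (A.1) gives $\|S(y-z)+S(z)\|\le2t$ for all $y\in A$, so that the inner integral is at most $p(m(\nu)+2t)$. The remaining values of $z$ have mass $1-p-c_2$, and their inner integral is at most $p$. Dividing by $p$ and using (i), we obtain

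$$1-t^2-c_1-2c_2+\frac\Delta p\le pI(\nu)+c_2(m(\nu)+2t)+1-p-c_2 .$$

This rewrites $p(1-I(\nu))+\Delta/p\le c_1+c_2(1+m(\nu)+2t)+t^2$, which implies (A.4). □

**Lemma A.2.** *Assume that $K\ge3$ satisfies $1+m(\nu)\le K(1-I(\nu))$ for every probability measure $\nu$ on $\mathcal S^{d-1}$. Then, for any $P$, $M>0$ and $x\ne0$, with $c=P[\mathbb R^d\setminus B_M]$,*

$$P[O_P\ge O_P(x)]\le(1+K)c+2M/\|x\|.$$

*Moreover, $\mathrm{BDP}(\mathcal C_\tau;Q)\ge(1-\tau)/(1+K)$ for any $Q$.*

PROOF OF LEMMA A.2. Put $t=M/\|x\|$. We may assume that $(1+K)c+2t<1$, which implies $2c+t<1/2$. Then $\|x\|>M$, and $O_P(x)>0$ by Lemma A.1(i). If $p>0$, then (A.4) and (A.2) give

$$p\le Kc+\frac{(2c+t)t}{1-1/\sqrt2}\le Kc+2t .$$

The first claim follows since $P[O_P\ge O_P(x)]\le p+c$.

Now fix $c_0<(1-\tau)/(1+K)$. Choose $M$ such that $c_3:=c_0+Q[\mathbb R^d\setminus B_M]$ is still smaller than $(1-\tau)/(1+K)$. If $P$ is a contamination of $Q$ at a level at most $c_0$, then $P[\mathbb R^d\setminus B_M]\le c_3$. By (2.1), any $x\in\mathcal C_\tau(P)$ then satisfies $\|x\|\le2M/(1-\tau-(1+K)c_3)$. □

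PROOF OF THEOREM 2.1. By (A.2) and the Cauchy–Schwarz inequality,

$$m(\nu)+4I(\nu)\le m(\nu)+\sqrt8\sqrt{1-m(\nu)^2}\le3 .$$

Hence, Lemma A.2 applies with $K=4$. The inclusion follows from (2.1). □

For positive integers $a$ and $\ell$, let $H(a,\ell)=\big(\binom a2+\ell^2\big)^{1/2}$. A direct computation gives

$$(a+1-\ell)^2-H(a,\ell)^2=\tfrac12\big\{(a+1)(a+4-4\ell)-2\big\}.$$

Therefore,

$$H(a,\ell)>a+1-\ell\ \text{ if }a\le4\ell-4,\qquad H(a,\ell)<a+1-\ell\ \text{ if }a\ge\max(2,4\ell-3).\tag{A.5}$$

PROOF OF THEOREM 2.2. Let $\ell=\lceil(n-k)/5\rceil$ and let $B_M$ contain the original sample. Let $P$ be the empirical measure obtained by replacing at most $\ell$ observations, so that $c\le\ell/n$. Fix $x\in\mathcal C_{k/n}(P)$ with $\|x\|>M$. We show that $t=M/\|x\|$ is larger than a positive constant that depends on $n$ and $k$ only.

Since $5\ell\le n+3$ and $n\ge3$, we have $2\ell<n$. By Lemma A.1(i), we may thus assume that $O_P(x)>0$. Let $a$ be the number of observations in $A$, counted with multiplicity. By (2.2),

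$$a\ge n-k+1-\ell\ge\max(2,4\ell-3),$$

where we used $n-k\ge2$ and $5\ell\le n-k+4$.

Let $g_1,\dots,g_a$ be the values of $g$ at these observations, and write $m=m(\nu)$. Then $\sum_{i<j}\|g_i-g_j\|^2=a^2(1-m^2)$, so that

$$aI(\nu)=\frac1a\sum_{i<j}\|g_i-g_j\|\le\binom a2^{1/2}\sqrt{1-m^2}.$$

Moreover, $p=a/n$ and $\Delta/p\ge1/n$. Multiplying (A.4) by $n$, we obtain

$$a+1-\ell\le\binom a2^{1/2}\sqrt{1-m^2}+\ell m+3nt\le H(a,\ell)+3nt .$$

Since $a\le n$ takes finitely many values, (A.5) provides the required lower bound on $t$. □

PROOF OF THEOREM 2.3. Let $a=n-k+1-\ell=\lfloor4(n-k)/5\rfloor$. Then $1\le a\le4\ell-4$ and $a\le d$. Fix $v\in\mathcal S^{d-1}$. If $a\ge2$, let $w_1,\dots,w_a$ be unit vectors orthogonal to $v$ that form a regular simplex centred at the origin. If $a=1$, let $w_1=0$. With $b=\binom a2^{1/2}$, define the unit vectors

$$g_i=\frac{bw_i-\ell v}{H(a,\ell)},\qquad i=1,\dots,a .$$

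For $a\ge2$, the edges of the simplex have length $\sqrt{2a/(a-1)}$. In all cases, we thus have $\sum_jS(g_i-g_j)=\sum_jS(w_i-w_j)=bw_i$.

Consider a sample made of $g_1,\dots,g_a$, of $k-1$ copies of the origin, and of $\ell$ further observations. Let $P_R$ be the empirical measure obtained by replacing the latter with $Rv$. As $R\to\infty$,

$$nF_{P_R}(g_i)\to(k-1)g_i+bw_i-\ell v=(k-1+H(a,\ell))g_i .$$

By (A.5),

$$\lim_{R\to\infty}\big(n\,g_i'F_{P_R}(g_i)-1\big)=k-2+H(a,\ell)>k-1+a-\ell=n-2\ell.\tag{A.6}$$

On the other hand, $nO_{P_R}(Rv)\le(n-2\ell)_+$ by (A.3). For $R$ large, the $a$ points $g_i$ and the $\ell$ outliers are thus at least as outlying as $Rv$. Since $a+\ell=n-k+1$, (2.2) gives $Rv\in\mathcal C_{k/n}(P_R)$.

Finally, each $g_i$ differs from all other retained observations. The limit in (A.6) is therefore continuous under small perturbations of the sample, and the strict inequality persists on an open set. □

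## Appendix B: Proofs for Section 3

PROOF OF THEOREM 3.1. By (A.1), $F_{\Lambda_j}(y)\to-w$ for any $y$. Since $P_j[\{y\}]\to0$, it follows that $O_{P_j}\to G$ pointwise. Integrating along segments, we also obtain

$$\phi_{P_j}(y)\to\phi_\infty(y):=(1-c)\phi_Q(y)-cw'y .$$

These functions are 1-Lipschitz, so this convergence is uniform on compact sets.

(i) Choose $\alpha<\alpha_*$ such that $(1-c)Q[G<\alpha]>\tau$. By Fatou's lemma, $P_j[\mathcal R_\alpha(P_j)]\ge\tau$ for $j$ large, so that $\mathcal C_\tau(P_j)\subset\mathcal R_\alpha(P_j)$.

For $u\in\mathcal S^{d-1}$, we have $\phi_Q(ru)/r\ge1-2\int\min(1,\|z\|/r)\,dQ(z)$, and the right-hand side tends to one as $r\to\infty$. We may thus fix $r$ such that $\min_u\phi_\infty(ru)>\alpha r$. Then $\min_u\phi_{P_j}(ru)>\alpha r$ for $j$ large.

If $x\in\mathcal R_\alpha(P_j)$, convexity gives $0=\phi_{P_j}(0)\ge\phi_{P_j}(x)-\alpha\|x\|$. If we had $\|x\|\ge r$, convexity would then give $\phi_{P_j}(rS(x))\le\alpha r$, a contradiction. Hence, $\mathcal C_\tau(P_j)\subset B_r$ for $j$ large.

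(ii) Assume that, along a subsequence, all regions lie in a ball $B_r$. We may also assume that $\alpha_j:=\alpha_\tau(P_j)$ converges, to $\alpha$ say. Since

$$\tau\le(1-c)Q[O_{P_j}\le\alpha_j]+c\Lambda_j[B_r],$$

Fatou's lemma gives $\tau\le(1-c)Q[G\le\alpha]$. Therefore, $\alpha>\alpha_*$.

Take $\alpha_0=0$ if $\alpha_*<0$, and $\alpha_0\in(\alpha_*,\alpha)$ otherwise. Let $u=S(w)$, or let $u$ be any unit vector if $w=0$. Then $\|\alpha_0u+cw\|>1-c$. Theorem 4.1(i) in [14] states that, under this inequality and our assumptions on $(\Lambda_j)$, the spatial quantile of order $\alpha_0$ in direction $u$ for $P_j$ diverges in norm. This quantile belongs to $\mathcal C_\tau(P_j)$ for $j$ large, a contradiction. □

In the rest of this appendix, we write $\kappa=\kappa_d$ and $K=2/(1-\kappa^2)$, so that $\gamma_d=1/(1+K)$.

**Lemma B.1.** *If $d\ge16$, then $1+m(\nu)\le K(1-I(\nu))$ for every probability measure $\nu$ on $\mathcal S^{d-1}$.*

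The proof compares potentials, as in the classical problem of maximizing average distances ([3]). It uses that the Euclidean distance is of negative type ([19]): for compactly supported probability measures $\nu$ and $\sigma$,

$$\iint\|u_1-u_2\|\,d\nu\,d\nu+\iint\|u_1-u_2\|\,d\sigma\,d\sigma\le2\iint\|u_1-u_2\|\,d\nu\,d\sigma.\tag{B.1}$$

PROOF OF LEMMA B.1. Put

$$\beta=\frac1K=\frac{1-\kappa^2}2,\qquad\rho=\frac{2\kappa}{1+\kappa^2},\qquad\mu=\frac{1-\kappa^2}{1+\kappa^2}.$$

These satisfy $\rho^2+\mu^2=1$, $\beta\rho=\kappa\mu$ and $\kappa\rho+\beta\mu=1-\beta$. By (A.2), $\kappa^2\le1/2$, so that $\mu\ge1/3$. We need to show that $I(\nu)+\beta m(\nu)\le1-\beta$.

Choose $e\in\mathcal S^{d-1}$ such that $m(\nu)=\int e'u\,d\nu(u)$. Let $\sigma$ be the distribution of $\rho W+\mu e$, where $W$ is uniform over the unit sphere of $\{e\}^\perp$. Then $I(\sigma)=\kappa\rho$. With $\Phi(u)=\int\|u-\tilde u\|\,d\sigma(\tilde u)$, (B.1) reads $I(\nu)\le\int\Phi\,d\nu-\kappa\rho$. It is therefore enough to prove that

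$$\Phi(u)\le2\kappa\rho+\beta(\mu-z)\qquad\text{for all }u\in\mathcal S^{d-1},\text{ where }z=e'u.\tag{B.2}$$

Let $V$ be one coordinate of $W$, and let $f(s)=\mathrm E\sqrt{1-\sqrt s\,V}$ for $s\in[0,1]$. Then,

$$\Phi(u)=\sqrt{2(1-\mu z)}\,f(s),\qquad s=\frac{\rho^2(1-z^2)}{(1-\mu z)^2}=1-\frac{(z-\mu)^2}{(1-\mu z)^2}.$$

Expand the square root and use that the odd moments of $V$ vanish. This writes $f$ as a power series in $s$ whose non-constant coefficients are negative, so $f$ is concave. We have $f(1)=\sqrt2\kappa$. The variable $(1-V)/2$ has the $\mathrm{Beta}(\frac{d-2}2,\frac{d-2}2)$ distribution, which gives $\mathrm E(1-V)^{-1/2}=\frac{2d-5}{2d-6}f(1)$. Hence,

$$f'(1)=\frac14\mathrm E\big[(1-V)^{1/2}-(1-V)^{-1/2}\big]=-\frac{f(1)}{8(d-3)} .$$

Let $y=\sqrt{1-\mu z}/\rho$. Then $\mu(\mu-z)=\rho^2(y^2-1)$ and $1-s=(y^2-1)^2/(\mu^2y^4)$. Bounding $f$ by its tangent at one, we obtain

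$$\Phi(u)\le2\kappa\rho y\Big(1+\frac{(y^2-1)^2}{8(d-3)\mu^2y^4}\Big).$$

The right-hand side of (B.2) equals $\kappa\rho(1+y^2)=\kappa\rho\{2y+(y-1)^2\}$. Thus, (B.2) holds as soon as

$$\frac{(1+y)^2}{\mu^2y^3}\le4(d-3).$$

The left-hand side decreases in $y$. Since $z\le1$, we have $y\ge1/\lambda$, where $\lambda=\sqrt{1+\mu}\ge2/\sqrt3$. The left-hand side is therefore at most

$$\frac{\lambda(1+\lambda)^2}{(\lambda^2-1)^2}=\frac\lambda{(\lambda-1)^2}\le\frac{2/\sqrt3}{(2/\sqrt3-1)^2}<49 .$$

Since $4(d-3)\ge52$, this concludes the proof. □

PROOF OF THEOREM 3.2. The lower bound in (i) is in Theorem 2.1. The lower bound in (ii) follows from Lemmas A.2 and B.1. Here $K\ge3$, because $\kappa^2\ge1/3$: indeed, $\|W_1-W_2\|^2\le2\|W_1-W_2\|$ only gives $\kappa\ge1/2$, but the Gamma formula shows that $\kappa_{d+2}/\kappa_d=(d-1)^2/((d-1)^2-\frac14)>1$, with $\kappa_3=2/\pi$ and $\kappa_4=2/3$.

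For the upper bound, fix $c\in(\gamma_d(1-\tau),1-\tau)$. We can choose $p$ such that

$$1-\tau-c<p<\min(Kc,1-c).$$

Fix $v\in\mathcal S^{d-1}$. For a unit vector $w\perp v$, put $g(w)=S(p\kappa w-cv)$. Let $\sigma$ be the distribution of $g(W)$, with $W$ uniform over the unit sphere of $\{v\}^\perp$, and define $Q$ through

$$(1-c)Q=(1-c-p)\delta_0+p\sigma .$$

By symmetry, $F_\sigma(g(w))=\mathrm E[S(w-W)]$ is proportional to $w$. Since $w'S(w-W)=\|w-W\|/2$, it is equal to $\kappa w$. Consequently,

$$\|(1-c)F_Q(g(w))-cv\|=1-c-p+\sqrt{p^2\kappa^2+c^2}>1-2c,\tag{B.3}$$

where the inequality follows from $p(1-\kappa^2)<2c$.

Let $Q_\varepsilon$ be the convolution of $Q$ with $\mathcal N(0,\varepsilon^2I_d)$. Since $Q$ has no atom at $g(w)$, dominated convergence gives $F_{Q_\varepsilon}(g(w)+\varepsilon z)\to F_Q(g(w))$ as $\varepsilon\to0$, for any $w$ and $z$. By (B.3),

$$\limsup_{\varepsilon\to0}\,(1-c)Q_\varepsilon\big[\|(1-c)F_{Q_\varepsilon}-cv\|\le1-2c\big]\le1-c-p<\tau .$$

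For $\varepsilon$ small, Theorem 3.1(ii) with $\Lambda_j=\delta_{jv}$ thus gives $\mathrm{BDP}(\mathcal C_\tau;Q_\varepsilon)\le c$. As $Q_\varepsilon$ has a smooth positive density and $c$ can be arbitrarily close to $\gamma_d(1-\tau)$, the result follows. □

## Appendix C: Proofs for Section 4

For a probability measure $P$ on $\mathbb R^d$, define

$$(a_P,b_P)=\int\frac{(1,z)}{\sqrt{1+\|z\|^2}}\,dP(z)\in\mathbb R\times\mathbb R^d\qquad\text{and}\qquad\theta_P=\sqrt{a_P^2+\|b_P\|^2}\le1 .$$

The regions are equivariant under translations and rescalings, so we may normalize each $Q_j$.

**Lemma C.1.** *Assume that $(Q_j)$ has concentrating distances. After a translation and a rescaling of each $Q_j$, the following holds.*

*(i) $Q_j[B_4]\to1$.*

*(ii) For any $\varepsilon>0$, we have $\sup_PQ_j[|O_P-\theta_P|>\varepsilon]\to0$, where the supremum is over all probability measures on $\mathbb R^{d_j}$.*

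*(iii) Uniformly over the measures $P^0\le Q_j$, and with $|P^0|$ denoting the total mass,*

$$\int\frac{(1,z)}{\sqrt{1+\|z\|^2}}\,dP^0(z)=\Big(\frac{|P^0|}{\sqrt2},0\Big)+o(1).$$

PROOF OF LEMMA C.1. Rescale so that $\sigma_j=\sqrt2$. By Fubini's theorem, there are balls $A_j$ of radius two such that $Q_j[A_j]\to1$. Let $X$ and $Y$ be independent with distribution $Q_j[\,\cdot\,|A_j]$, and translate so that $\mathrm EX=0$. Then $A_j\subset B_4$, which proves (i).

The bounded variable $\|X-Y\|^2-2$ tends to zero in $L_2$. So does its conditional expectation $\|X\|^2+\mathrm E\|Y\|^2-2$. It follows that $\|X\|^2\to1$, and then that $X'Y\to0$, both in $L_2$. With $\Sigma=\mathrm E[XX']$, we thus have $\mathrm{tr}(\Sigma^2)=\mathrm E(X'Y)^2\to0$. The largest eigenvalue of $\Sigma$ therefore vanishes, and

$$\eta_j:=\mathrm E\big|\|X\|^2-1\big|+\sup_{\|u\|=1}\mathrm E|u'X|\to0 .$$

(ii) Put $T_z(x)=(x-z)/\sqrt{1+\|z\|^2}$. For any $x$ and $z$,

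$$\|S(x-z)-T_z(x)\|\le\big|1-\|T_z(x)\|^2\big|=\frac{|\|x\|^2-1-2x'z|}{1+\|z\|^2}\le\big|\|x\|^2-1\big|+|x'S(z)| .$$

Integrating with respect to $P$ gives $\mathrm E\|F_P(X)-(a_PX-b_P)\|\le\eta_j$. Expanding the square gives $\mathrm E\big|\|a_PX-b_P\|^2-\theta_P^2\big|\le2\eta_j$. Finally,

$$\int P[\{y\}]\,dQ_j(y)\le\max_yQ_j[\{y\}]\to0,$$

because two independent draws from $Q_j$ coincide with vanishing probability. These three bounds are uniform in $P$, and they imply (ii).

(iii) The complement of $A_j$ contributes $o(1)$. On $A_j$, the measure $P^0$ is dominated by the distribution of $X$. Replacing $\sqrt{1+\|z\|^2}$ with $\sqrt2$ thus costs $O(\eta_j)$, and $\|\int_{A_j}z\,dP^0(z)\|\le\eta_j$. □

PROOF OF THEOREM 4.1. For $c\in[0,1/2]$, let

$$\delta(c)=1-2c-\sqrt{(1-c)^2/2+c^2}.$$

Since $(1-2c)^2-(1-c)^2/2-c^2=(1-c)(1-5c)/2$, the sign of $\delta(c)$ is that of $1-5c$.

*Lower bound.* Fix $c<\min(1/5,1-\tau)$. Consider any $P=P^0+P^1$, where $P^0\le Q_j$ has mass $1-c$ and $P^1$ is a non-negative measure with mass $c$. Every contamination at a level at most $c$ is of this form, for both definitions of the BDP. All $o(1)$ terms below are uniform in $P$ and $x$.

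Fix $L>4$ such that $1/L+16/L^2<\delta(c)/2$. Let $\|x\|\ge L$ and $q=P^1[\|z\|\ge\|x\|]\le c$. By Lemma A.1(i) with $M=4$ and Lemma C.1(i),

$$O_P(x)\ge1-c-q-16/L^2-o(1).$$

The part of $P^1$ on $\{\|z\|\ge\|x\|\}$ contributes at most $1/L$ to $a_P$, and a vector of norm at most $q$ to $b_P$. The rest of $P^1$ contributes a vector of norm at most $c-q$ to $(a_P,b_P)$. By Lemma C.1(iii),

$$\theta_P\le\sqrt{(1-c)^2/2+q^2}+(c-q)+1/L+o(1).$$

Subtracting and using $q\le c$, we obtain $O_P(x)-\theta_P\ge\delta(c)/2-o(1)$. Lemma C.1(ii) now gives $P^0[O_P\ge O_P(x)]=o(1)$. For $j$ large, we thus have

$$P[O_P\ge O_P(x)]\le c+o(1)<1-\tau .$$

By (2.1), $\mathcal C_\tau(P)\subset B_L$ for all such $P$, so that the BDP is at least $c$.

*Upper bound.* Let $P=P^0+c\delta_{Rv}$, where $\|v\|=1$ and $P^0\le Q_j$ has mass $1-c$. If $c>1-\tau$, then $Rv\in\mathcal C_\tau(P)$ by (2.1).

If $c\in(1/5,1/2)$, then Lemma C.1(iii) gives

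$$\theta_P=\sqrt{(1-c)^2/2+c^2}+O(1/R)+o(1).$$

Moreover, $O_P(Rv)\le1-2c$ by (A.3). Since $\delta(c)<0$, there exist $R_0$ and $j_0$ such that $\theta_P\ge O_P(Rv)+|\delta(c)|/2$ for all $R\ge R_0$ and $j\ge j_0$. By Lemma C.1(ii), $P[O_P\ge O_P(Rv)]\to1$ uniformly in $R\ge R_0$. For $j$ large, (2.1) thus gives $Rv\in\mathcal C_\tau(P)$ for all $R\ge R_0$.

Taking $P^0=(1-c)Q_j$ proves the population statement. For empirical measures, concentration of distances forces the sample size $n_j$ to diverge. The same argument then applies when $\lceil cn_j\rceil$ observations are replaced with $Rv$, since the contamination level converges to $c$. □

## Appendix D: Proofs for Section 5

We use standard facts on the one-sided derivatives of a norm. The map $h\mapsto DN(z;h)$ is sublinear, with $|DN(z;h)|\le N(h)$ and $DN(0;h)=N(h)$. It is unchanged when $z$ is multiplied by a positive number, and $DN(-z;-h)=DN(z;h)$. Finally, $DN(z;h)\le(N(z+sh)-N(z))/s$ for any $s>0$.

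**Lemma D.1.** *(i) If at least $n-\ell$ observations have norm at most $M$, then $O(x)\ge1-2\ell/n-2M/N(x)$ for any $x\ne0$.*

*(ii) If at least $\ell$ observations are equal to $x$, then $O(x)\le(1-2\ell/n)_+$.*

PROOF OF LEMMA D.1. (i) Taking $h=-x/N(x)$ in (5.1) and using convexity gives $O(x)\ge(\phi(x)-\phi(0))/N(x)$. The difference $N(x-y_i)-N(y_i)$ is at least $N(x)-2M$ if $N(y_i)\le M$, and it is always at least $-N(x)$. The claim follows.

(ii) For any $h$, we have $nD\phi(x;h)\ge\ell N(h)-(n-\ell)N(h)$. □

PROOF OF THEOREM 5.1. (i) Let $a$ and $\ell$ be as in the proof of Theorem 2.3, and fix $\varepsilon\in(0,1)$. Dvoretzky's theorem ([8]) provides $d_0\ge a$, depending on $a$ and $\varepsilon$ only, with the following property. Every normed space of dimension at least $d_0$ has a subspace that can be identified with $\mathbb R^a$ in such a way that $\|z\|\le N(z)\le(1+\varepsilon)\|z\|$. We place in this subspace the contaminated sample from the proof of Theorem 2.3.

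Let $z\ne0$ and $\|g\|=1$ in this subspace, and put $s=\sqrt\varepsilon$. We have $\|S(z)-sg\|\le1-sg'S(z)+s^2/2$ and $\|S(z)-sg\|\le1+s$. Hence,

$$-DN(z;-g)\ge\frac{N(S(z))-N(S(z)-sg)}s\ge\frac{1-(1+\varepsilon)\|S(z)-sg\|}s\ge g'S(z)-3\sqrt\varepsilon .$$

Also, $-DN(0;-g)\ge-1-\varepsilon$. Taking $h=-g_i/(1+\varepsilon)$ in (5.1) thus yields

$$(1+\varepsilon)\,nO(g_i)\ge n\,g_i'F_{P_R}(g_i)-1-3n\sqrt\varepsilon,$$

where $F_{P_R}$ is computed with the Euclidean norm. By (A.6), we can choose $\varepsilon$, depending on $n$ and $k$ only, such that $nO(g_i)>n-2\ell$ for all $i$ and all $R$ large. Lemma D.1(ii) and (2.2) then show that $Rv\in\mathcal C_{k/n}$, which proves the upper bound.

The proof of Theorem 2.2 only uses the inner product structure. It therefore provides the matching lower bound in any Hilbert space.

(ii) Fix $g_1,\dots,g_a$ in the unit ball, and draw $r$ points independently and uniformly from this list. Among the $\binom r2$ pairwise distances, one is at most $2-\delta$ and the others are at most two. Taking expectations gives $\kappa(E)\le1-\delta/(r(r-1))<1$.

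Assume now that replacing $\ell$ observations causes breakdown. Consider contaminated samples $y_1,\dots,y_n$ and points $x$ in the corresponding regions, with $N(x)\to\infty$. Let $A$ collect the indices $i$ such that $O(y_i)\ge O(x)$, and put $a=\#A$. By (2.2), $a\ge n-k+1$.

Fix $\varepsilon>0$. For $i\in A$, choose $g_i$ in the unit ball such that $-D\phi(y_i;-g_i)\ge O(x)-\varepsilon$. For $i,j\in A$ and $z=y_i-y_j$, sublinearity gives

$$DN(y_i-y_j;-g_i)+DN(y_j-y_i;-g_j)=DN(z;-g_i)+DN(z;g_j)\ge-N(g_i-g_j).$$

The terms with $j=i$ are non-negative, and those with $j\notin A$ are at least $-1$. Summing over $i\in A$ and $j\le n$, we obtain

$$na(O(x)-\varepsilon)\le a^2\kappa(E)+a(n-a).$$

Thus, $(n-k+1)(1-\kappa(E))\le n(1-O(x)+\varepsilon)$. By Lemma D.1(i), letting $N(x)\to\infty$ and $\varepsilon\to0$ gives $(n-k+1)(1-\kappa(E))\le2\ell$. Since $3-\kappa(E)\ge2$, this implies the stated bound.

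(iii) We may assume that $n\ge4$. Since $E$ is not P-convex, its unit ball contains $2(n-3)$ points at mutual distances larger than $2-1/n$. Fix a unit vector $v$ and a linear functional $\xi$ of norm one such that $\xi(v)=1$. Replacing $(v,\xi)$ with $(-v,-\xi)$ if necessary, we can select $n-3$ of these points, $g_1,\dots,g_{n-3}$ say, such that $\xi(g_i)\le0$.

Complete them with three observations equal to $Rv$. Then $N(g_i-Rv)\ge\xi(Rv-g_i)\ge R$, and convexity gives

$$nO(g_i)\ge n(\phi(g_i)-\phi(0))\ge-1+(n-4)\Big(1-\frac1n\Big)>n-6 .$$

By Lemma D.1(ii), all $n$ observations are at least as outlying as $Rv$. Hence, $Rv\in\mathcal C_{k/n}$ for every $R>0$. □
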